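# Beating Majority Vote on Sequences Can Take Exponentially Many Unlabeled Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Label models for sequential data try to outperform majority vote by learning, without ground truth, how each source's errors are correlated over time. The guarantee of Sala et al. for the unreduced model is exponential in the sequence length $T$. It concerns exponentially many parameters, however, so accurate labels might be much cheaper. We show that in the worst case they are not. Fix $m\ge3$ binary sources, a per-frame error rate in $(0,1/2)$, and $\varepsilon\in(0,1)$. For large $T$ we construct two models that satisfy the assumptions of Sala et al. A learner who knows both can reach $\varepsilon$ times the error of majority vote from a number of labeled sequences independent of $T$. From votes alone, it needs $2^{\Omega(T)}$ sequences to get below $1-\varepsilon$ times that error. The cause is the smallest high-order accuracy $b$ of the sources. When source errors are independent of each other and of the labels, and the signs of these accuracies are known, $O(b^{-4}\log M)$ unlabeled sequences give any fixed excess risk over a class of $M$ models, whatever $T$ is. Our construction requires $\Omega(1/b)$. Finally, if the sources are only conditionally independent, majority vote is asymptotically minimax even with unlimited unlabeled data and vanishing Bayes error.

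## 1 Introduction

Hand-labeling video and sensor streams is costly, so practitioners combine the votes of noisy heuristics instead. The simplest rule takes a majority on each frame. A *label model* tries to do better by inferring the behavior of the sources from their disagreements.

Sequences give a label model more to work with. Consider a face detector that fails for an entire dark scene. Its erratic votes on nearby frames may reveal the failure, even when it sides with the majority. Sala et al. [1] introduced Dugong to model such dependence. Without parameter reduction, their error bound contains a factor $2^{2T}$ and the inverse of the smallest *generalized agreement* between a source and the labels. They also assert an exponential lower bound for parameter estimation.

These bounds do not say whether *labeling* is hard, or whether the lack of ground truth is to blame, since exponentially many parameters are costly to estimate with labels too. For well-specified single-label models, a labeled example is worth only a constant number of unlabeled ones [3].

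We show that sequences behave differently. We construct a well-specified instance of the Dugong model with one unknown bit. Knowing the bit removes almost all the errors of majority vote, and a constant number of labeled sequences reveals it. Without labels, essentially no improvement is possible until $2^{\Omega(T)}$ sequences have been seen.

The main difficulty is that independent sources can check one another. Any predictor that ignores one source can be scored against that source's votes [9]. The useful information must therefore be spread over all the sources, although their errors share no randomness. We arrange this by making errors at different temporal resolutions carry out a secure computation.

We then identify the source of the exponential. With three sources whose errors are independent of everything else, and with known agreement signs, the law of the votes determines the joint law of votes and labels with a constant depending only on the smallest agreement. The explicit factor $2^{2T}$ is therefore not a cost of missing labels, but a power of the inverse agreement is. Under conditional independence alone, our two models can be made exactly indistinguishable.

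## 2 Labeling Sequences with Weak Supervision

### 2.1 Problem Setup

We write labels as elements of $\mathbb F_2$. The map $y\mapsto(-1)^y$ recovers the notation of [1].

- A sequence has $T$ frames, with unobserved labels $Y\in\mathbb F_2^T$ drawn from a prior.
- Source $j\in[m]$ votes $\lambda_j=Y+Z_j$, where $Z_j$ is its error pattern. Sources do not abstain.
- A *model* $P$ is a joint law of $Y$ and $\lambda=(\lambda_1,\dots,\lambda_m)$. The law of the votes is $P^\lambda$.
- A rule $f$ has risk $R(f)=\frac1T\sum_tP(f_t(\lambda)\ne Y_t)$. The Bayes risk is $R^*$.
- An *unlabeled learner* chooses $f$, possibly at random, from $n$ independent draws of $\lambda$. A *labeled learner* also sees their labels. Both know the list of candidate models.

### 2.2 Label Models

A model is *conditionally independent* if the $\lambda_j$ are independent given $Y$. It has *error rate* $\eta$ if $P(Z_{j,t}=1\mid Y)=\eta$ for all $j,t$. In a model with both properties, majority vote with random tie-breaking has risk
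$$\delta=P(\mathrm{Bin}(m,\eta)>m/2)+\tfrac12P(\mathrm{Bin}(m,\eta)=m/2).$$

A model is *symmetric* if $Y,Z_1,\dots,Z_m$ are mutually independent. The law $p_j$ of $Z_j$ may have arbitrary dependence across frames. For $U\subseteq[T]$, put $\chi_U(x)=(-1)^{\sum_{t\in U}x_t}$ and $\hat p(U)=\sum_xp(x)\chi_U(x)$. The generalized agreement of [1] is $a_j(U,V)=\chi_U(\lambda_j)\chi_V(Y)$. In a symmetric model,
$$\mathbb E\,a_j(U,V)=\hat p_j(U)\;\mathbb E\,\chi_{U\triangle V}(Y).\tag{1}$$

**Assumptions.** The analysis in [1] needs two independent partners for each agreement, means bounded away from zero, recoverable signs, and a known prior with full support. In a symmetric model with $m\ge3$, the variables $a_j(U,V)$, $a_k(V,V)$ and $a_l(V,V)$ are independent for distinct $j,k,l$. So all these assumptions hold if the prior is known and has full support and all the means in (1) are positive.

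## 3 Limits of Sequential Weak Supervision

We describe a pair of models indexed by $\theta\in\mathbb F_2$ (Section 3.1) and then state our results (Section 3.2). Proofs are in Appendix B.

### 3.1 Constructing the Hard Pair

Fix $\eta'\in[\eta,1/2)$, and let $\delta'$ be the risk of majority vote at rate $\eta'$. We build a *base pair* of symmetric models with uniform prior and error rate $\eta'$. A small fraction of the frames serve as *context*. The rest are *target* frames and form one scene.

#### 3.1.1 Contested Votes

Source $j$ draws $z_j\sim\mathrm{Ber}(\eta')$. It errs on every target frame if $z_j=1$, and on none otherwise. Let $Q$ be the law of $z\in\mathbb F_2^m$, and let $\bar z$ be the complement of $z$. The target votes reveal $d(z)=(z_1+z_j)_{j\ge2}$, which leaves two explanations, $z$ and $\bar z$.

Draw a flag $F$ with $P(F=1\mid z)=\min\{1,Q(\bar z)/Q(z)\}$, and define the *summary*
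$$S_\theta=\big(d(z),\;F,\;F\cdot(z_1+\theta)\big).$$
If $F=0$, the majority is right. If $F=1$, the two explanations are equally likely, and the last bit identifies the true one to anyone who knows $\theta$. The context frames will reveal $S_\theta$ and almost nothing else.

#### 3.1.2 From Errors to Sums

Let $q=\lceil1/(2\eta)\rceil\ge2$. A *block* is a set of $q^m$ frames indexed by $[q]^m$. Source $j$ picks $r_j\in[q]$ uniformly and guesses at random on the slab $\{t:t_j=r_j\}$. In lexicographic order, source 1 loses one long window, source $m$ loses every $q$th frame, and the others fail at intermediate resolutions.

Off the slab, errors are independent $\mathrm{Ber}(\nu)$, where $\nu\in[0,1/2)$ solves $\frac1{2q}+(1-\frac1q)\nu=\eta'$. Call the resulting error law $G_j$. A source *inputs* a bit $x$ by drawing its errors from $G_j^x$, the law $G_j$ conditioned on having parity $x$.

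A *channel* between sources 1 and $j$ is a block on which they choose inputs $x_1,x_j$ and every other source inputs a fair coin. Its *output* $x_1+x_j$ is the parity of $\lambda_1+\lambda_j$ on the block. Multi-bit channels use one block per bit.

#### 3.1.3 From Sums to Selections

Suppose source 1 holds bits $\sigma_0,\sigma_1$. A *transfer* to source $j$ should reveal $\sigma_{z_j}$ while hiding $z_j$ and the other bit. It uses a matrix $M\in\mathbb F_2^{\lfloor\kappa/4\rfloor\times\kappa}$ from Lemma 3, with last row $g$ and remaining rows $M_0$. Put $\Delta=\sigma_0+\sigma_1$.

1. Source 1 draws $\alpha\in\mathbb F_2^\kappa$ uniformly. Source $j$ draws $\beta$ uniformly subject to $M_0\beta=0$ and $g\beta=z_j$.
2. On one multi-bit channel, source 1 inputs $(M_0\alpha,\ g\alpha+\sigma_0)$ and source $j$ inputs zero.
3. Each pair $(i,u)\in[\kappa]\times\mathbb F_2$ has a 102-bit channel. Source 1 inputs zero if $\alpha_i+u\Delta=1$, and a uniform string otherwise. Source $j$ inputs zero if $\beta_i=u$, and a uniform string otherwise.

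The outputs form the *transcript*. A transfer uses at most $205\kappa$ blocks.

#### 3.1.4 From Selections to the Summary

Source 1 does not know $d(z)$, so it prepares for every $d\in\mathbb F_2^{m-1}$.

1. The pair $(z_1,d)$ specifies a candidate for $z$. Source 1 draws a flag $F_d$ for this candidate and sets $h_d=(F_d,\ F_d\cdot(z_1+\theta))$.
2. For $\ell=1,2$, it draws bits $(k_{j,d,\ell})_{j\ge2}$ uniformly subject to $\sum_jk_{j,d,\ell}=h_{d,\ell}$.
3. For each $(j,d,\ell)$, it runs a transfer to source $j$ with $\sigma_{z_1+d_j}=k_{j,d,\ell}$. The other message is a fresh fair coin.

There are $K=2^m(m-1)$ transfers, each with its own blocks and fresh randomness. We set $F=F_{d(z)}$. Every source uses only private randomness, so both models are symmetric. Only source 1 depends on $\theta$.

### 3.2 Theoretical Analysis: The Cost of Missing Labels

A small perturbation of the base pair gives our main result.

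**Theorem 1.** *Fix $m\ge3$, $\eta\in(0,1/2)$ and $\varepsilon\in(0,1)$. There are $c,b_0>0$, depending only on these, such that whenever $2^{-cT}\le b\le b_0$ there are two symmetric models with error rate $\eta$, differing only in $p_1$, with the following properties.*

1. *For all $j,U,V$, we have $\hat p_j(U)\ge b$ and $\mathbb E\,a_j(U,V)\ge b^2$. Every label sequence has prior probability at least $2^{-T-1}$.*
2. *A labeled learner with $\lceil\delta^{-1}\ln(4/(\varepsilon\delta))\rceil$ sequences has expected risk at most $\varepsilon\delta$ in both models.*
3. *Every unlabeled learner with $n\le c/b$ sequences has expected risk at least $(1-\varepsilon)\delta$ in one of them.*

**Interpreting the Theorem.** With $b=2^{-cT}$, beating majority vote takes $2^{\Omega(T)}$ unlabeled sequences. This holds although the learner knows the prior, every per-frame accuracy, and the complete behavior of all sources but one. Agreements this small are not unusual. A source that errs independently across frames has $\hat p_j([T])=(1-2\eta)^T$, which is below $b^2$ once $c$ is taken small enough.

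Our second result shows that the obstruction requires small $b$. Write $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance.

**Theorem 2.** *Let $P,P'$ be symmetric models with $m\ge3$ and arbitrary priors. Suppose that for $j=1,2,3$ and all $U$, the numbers $\hat p_j(U)$ and $\hat p_j'(U)$ have the same sign and absolute value at least $b>0$. Then*
$$\mathrm{TV}(P,P')\le 27\,b^{-2}\,H(P^\lambda,P'^\lambda).$$
*The exponent of $b$ is optimal.*

**Corollary 1.** *Let $\mathcal M$ be a finite class that contains the true model, and suppose every pair in it satisfies the hypotheses of Theorem 2. Fit a model in $\mathcal M$ to $n$ unlabeled sequences by maximum likelihood, and let $\hat f$ be its Bayes rule. With probability at least $1-\zeta$,*
$$R(\hat f)-R^*\le54\,b^{-2}\sqrt{2\ln(|\mathcal M|/\zeta)/n}.$$

Neither $T$ nor the smallest prior probability appears. For the pair in Theorem 1 with $\varepsilon<1/2$, the unlabeled sample complexity of getting below risk $(1-\varepsilon)\delta$ therefore lies between $\Omega(b^{-1})$ and $O(b^{-4})$. At $b=2^{-cT}$ it is $2^{\Theta(T)}$.

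**Identifiability.** Sala et al. also consider general conditionally independent sources, for which they derive generic identifiability from [5]. No worst-case labeling guarantee beyond majority vote is possible there.

**Theorem 3.** *Fix $m\ge3$ and $\eta\in(0,1/2)$, and let $C=7Kq^m$. For every $T>C$ there are two conditionally independent models with uniform prior, error rate $\eta$, and the same law of the votes. Both have $R^*\le C\delta/T$. For every $n$, every unlabeled learner has expected risk at least $(1-C/T)\delta$ in one of them.*

Majority vote always has risk $\delta$ in this class. So the minimax excess risk tends to exactly $\delta$ as $T\to\infty$, regardless of the amount of unlabeled data.

## 4 Related Work

Fu et al. [2] give upper and minimax lower bounds for estimating label model parameters from triplets of sources. Chen et al. [3] compare labeled and unlabeled data for a single binary label and attribute large gaps to misspecification. Our gap arises in a well-specified model. Steinhardt and Liang [4] estimate risk without labels when the loss decomposes over three views. Their cost is polynomial in the number of classes, which is $2^T$ here, and they treat sequences under a Markov assumption. Theorem 2 assumes symmetry instead and covers every bounded loss. It is a dimension-free quantitative form, for three measurements on the cube, of Kotlarski's identification lemma [8].

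Mixtures of product distributions are generically identifiable given enough views [5], but can be non-identifiable or exponentially hard to identify in the worst case [6, 7]. Those lower bounds concern parameters. Ours concern labels, keep every source accurate on every frame, and match the risk of majority vote.

Our tools come from secure computation. Halevi et al. [10] introduced additive randomized encodings, in which an observer sees only a sum, and we borrow the zero-or-random encoding used there. Bitansky et al. [11] proved that every function has a statistical encoding of this kind. The existence of a transfer over sums, and the plan of amplifying a leaky encoding by secret sharing, should be credited to them. We give a direct version using coset coding [12] because we need linear size and nearly nonnegative Fourier coefficients. Section 3.1.4 is a conditional disclosure of secrets [13], and Theorem 3 uses a standard protocol in the model of Feige, Kilian and Naor [14]. Our contribution is to realize such protocols in the errors of accurate, independent sources, with a summary that accounts for exactly the risk of majority vote.

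## 5 Conclusion

Under the assumptions of Dugong, temporal context can make the votes almost perfectly informative and still be unusable without ground truth or exponentially many sequences. The examples are adversarial: their errors have long-range dependence, and our constant $c$ decays exponentially in $m$. They show that guarantees polynomial in $T$ need further restrictions, such as a reduced model or a lower bound on all agreements. The exact exponent of $1/b$ needed to beat majority vote, between 1 and 4, remains open.

## A Glossary

| Symbol | Meaning |
|---|---|
| $Z_j,\ p_j$ | Error pattern of source $j$ and its law |
| $\delta,\ \delta'$ | Risk of majority vote at error rates $\eta,\eta'$ |
| $z,\ Q,\ d(z)$ | Errors on the target scene, their law, and their visible differences |
| $\theta,\ F,\ S_\theta$ | Unknown bit, flag, and summary |
| $G_j^x$ | Error law of source $j$ on a block with input $x$ |
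| $\kappa,\ K$ | Length parameter of a transfer and number of transfers |

## B Proofs

We first analyze the components of the construction and then prove the theorems in order.

Call a pair of laws, indexed by $\theta$, *ideal* if it is generated as follows. Draw $(z,F)$ as in Section 3.1.1. Draw $\lambda$ by applying to $S_\theta$ a random map that does not depend on $\theta$. Set $Y_t=\lambda_{1,t}+z_1$ on target frames.

**Lemma 1.** *We have $P(F=1)=2\delta'$, and $F=0$ implies $|z|<m/2$. In an ideal pair the votes have the same law. On each target frame, the error probabilities of any unlabeled learner under the two laws sum to at least $2\delta'$.*

**Proof.** We have $P(z,F=1)=\min\{Q(z),Q(\bar z)\}$, which sums to $2\delta'$. If $F=0$, then $Q(z)>Q(\bar z)$, so $|z|<m/2$.

Replacing $z$ by $\bar z$ whenever $F=1$ preserves the law of $(z,F)$. The value of $S_1$ after this replacement equals the value of $S_0$ before it. We can therefore couple the two laws so that the votes coincide and the target labels differ exactly when $F=1$. Couple all training and test sequences in this way, and share the learner's randomness. The learner then makes the same prediction in both cases. When the test flag is 1, that prediction is wrong in one of them. ∎

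**Lemma 2.** *On a block $B$:*

1. *Under $G_j^x$, each frame is wrong with probability $\eta'$.*
2. *Given all inputs, the law of $(Z_j+Z_1)_{j\ge2}$ depends only on $(x_j+x_1)_{j\ge2}$.*
3. *$\hat G_j^x(U)=\hat G_j(U)+(-1)^x\hat G_j(B\setminus U)$, where the two coefficients are nonnegative and sum to at most 1.*

**Proof.** The slab has at least two frames. So under $G_j$ the parity is a fair coin, even given $r_j$ and the error on any one frame. This proves (1), and shows that $r_j$ remains uniform under $G_j^x$.

Given $r=(r_1,\dots,r_m)$, the frame indexed by $r$ lies in every slab. Flipping it in every $Z_j$ preserves all differences and carries the conditional law with inputs $(x_j)$ to the one with inputs $(x_j+1)$. This proves (2).

For (3), use $G_j^x=G_j\cdot(1+(-1)^x\chi_B)$ and
$$\hat G_j(U)=P(U\text{ misses the slab})\,(1-2\nu)^{|U|}\ge0.$$
The two coefficients sum to $\hat G_j^0(U)\le1$. ∎

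**Lemma 3.** *For all large $\kappa$ and $\rho=\lfloor\kappa/4\rfloor$, there is $M\in\mathbb F_2^{\rho\times\kappa}$ such that:*

1. *Every nontrivial combination of rows has weight greater than $\kappa/50$.*
2. *Every nonzero vector in $\ker M_0$ has weight greater than $\kappa/50$.*
3. *A uniformly random subset of the columns spans $\mathbb F_2^\rho$ with probability at least $1-2^{-\kappa/100}$.*

**Proof.** Draw $M$ uniformly. At most $2^{0.15\kappa}$ vectors have weight at most $\kappa/50$. So (1) fails with probability at most $2^{\rho-0.85\kappa}$, and (2) with probability at most $2^{0.15\kappa-\rho+1}$.

A fixed set $I$ of columns fails to span with probability at most $2^{\rho-|I|}$. Averaging over $I$ gives $2^\rho(3/4)^\kappa\le2^{-0.16\kappa}$. By Markov's inequality, (3) fails with probability at most $2^{-0.15\kappa}$. The three bounds sum to less than 1 for large $\kappa$. ∎

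**Lemma 4.** *There are laws $\mathrm{Sim}(0),\mathrm{Sim}(1)$ such that, for all $\sigma_0,\sigma_1,z_j$, the transcript of a transfer is within total variation $2^{-\kappa/100}$ of $\mathrm{Sim}(\sigma_{z_j})$. The bit $\sigma_{z_j}$ can be decoded from the transcript with failure probability at most $2^{-\kappa/100}$.*

**Proof.** Put $o=\alpha+\Delta\beta$, which is uniform and independent of $\beta$. Since $M_0\beta=0$ and $g\beta=z_j$, the first channel outputs $(M_0o,\ go+\sigma_{z_j})$. Channel $(i,u)$ outputs zero if $o_i=1$ and $u=\beta_i$. All other outputs are independent and uniform. The transcript is thus generated from $\sigma_{z_j}$, $o$, and the restriction of $\beta$ to the support of $o$.

Define $\mathrm{Sim}$ by the same rule with $\beta$ uniform on $\mathbb F_2^\kappa$. If the columns of $M$ outside the support of $o$ span $\mathbb F_2^\rho$, the true restriction of $\beta$ is also uniform. Lemma 3(3) now gives the first claim.

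To decode, set $\tilde o_i=1$ if channel $(i,0)$ or $(i,1)$ outputs zero, and $\tilde o_i=0$ otherwise. Given $o$ and $\beta$, the events $\tilde o_i\ne o_i$ are independent and have probability at most $2^{-101}$. At least $\kappa/100$ of them occur with probability at most $2^\kappa2^{-101\kappa/100}=2^{-\kappa/100}$. Otherwise, by Lemma 3(2), $o$ is the unique vector within distance $\kappa/100$ of $\tilde o$ that has the observed value of $M_0o$. Subtracting $go$ reveals $\sigma_{z_j}$. ∎

**Lemma 5.** *Given $(z,F)$, the joint law of the $K$ selected messages in Section 3.1.4 depends on $(z,F,\theta)$ only through $S_\theta$. Together with $d(z)$, these messages determine $S_\theta$.*

**Proof.** Condition on $z$ and all the $h_d$. The groups of messages indexed by $(d,\ell)$ are then independent. For $d=d(z)$, the selected messages are the shares $k_{j,d,\ell}$, which are uniform subject to summing to $h_{d,\ell}$. For any other $d$, at least one share is replaced by a fresh coin, so the group is uniform. ∎

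**Lemma 6.** *For large $\kappa$, the base pair satisfies $\hat p_j(U)\ge-2^{-\kappa/100}$ for all $j,U$.*

**Proof.** Let $X_j$ list all inputs of source $j$. By Lemma 2(3), $\hat p_j(U)$ is a nonnegative combination, of total weight at most 1, of terms
$$\Psi=\mathbb E(-1)^{ez_j+\langle\psi,X_j\rangle},\qquad e\in\{0,1\}.$$
It suffices to bound each term. We first average over the inputs that are drawn as uniform strings or coins.

*Source $j\ge2$.* If $\psi$ is nonzero on a channel between two other sources, then $\Psi=0$. Otherwise $\Psi=\mathbb E[(-1)^{ez_j}\mathbf 1_A]$, where the event $A$ prescribes some coordinates of the vectors $\beta$. By Lemma 3(1), any set of at most $\kappa/50$ coordinates of one $\beta$ is uniform given $z_j$. If no $\beta$ has more prescribed coordinates than this, then $A$ is independent of $z_j$, and $\Psi=(1-2\eta')^eP(A)\ge0$. Otherwise $|\Psi|\le P(A)\le2^{-\lfloor\kappa/50\rfloor}$.

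*Source 1.* Each transfer contributes a factor
$$(-1)^{\langle\psi',\,M\alpha+(0,\sigma_0)\rangle}\prod_{(i,u)\in I}\mathbf 1\{\alpha_i+u\Delta=1\}$$
for some $\psi'$ and $I$. If some $I$ involves more than $\kappa/50$ positions $i$, then $|\Psi|\le2^{-\kappa/50}$. Suppose none does. If some $\psi'\ne0$, Lemma 3(1) gives an unconstrained coordinate of that $\alpha$ which appears in the sign, so $\Psi=0$.

In the remaining case, $\Psi=\mathbb E[(-1)^{ez_1}\mathbf 1_A]$ with $A$ determined by the $\alpha$'s and $\Delta$'s. Each $\Delta$ includes its own fresh coin as a summand, so $A$ is independent of $z_1$ and $\Psi\ge0$. ∎

### B.1 Proof of Theorem 1

Take the base pair with $\eta'=\eta/(1-2b)$ and $\kappa=\lceil100\log_2(1/b)\rceil$. For small $b_0$, we have $\eta'<1/2$, the lemmas apply, and $2^{-\kappa/100}\le b$. Since $\eta'-\eta\le b$, coupling gives $|\delta'-\delta|\le mb$. The context has at most $205K\kappa q^m$ frames, and $\kappa\le101cT$. For small $c$, it therefore has at most $\varepsilon T/4$ frames.

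Now perturb the pair. Each source independently makes no errors at all with probability $2b$, and otherwise behaves as before. The label sequence is zero with probability $b$, and otherwise uniform. The resulting models are symmetric, have error rate $(1-2b)\eta'=\eta$, and are within $(2m+1)b$ of the base models in total variation. Put $\xi=(K+2m+1)b$.

**Agreements.** By Lemma 6, $\hat p_j(U)\ge2b-b=b$. Every Fourier coefficient of the prior is at least $b$, and every prior probability is at least $(1-b)2^{-T}$. Equation (1) completes part 1.

**Labeled Data.** By Lemmas 4 and 5, the summary of a base model can be decoded with failure probability at most $Kb$. Let $f_\theta$ use majority vote on the context, and also on the target if the decoded flag is 0. If the flag is 1, it uses $\theta$ to recover $z_1$ and corrects source 1 on the target. By Lemma 1, its risk in the perturbed model $\theta$ is at most $\varepsilon\delta/4+\xi$.

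A labeled sequence reveals $z_1$. If its summary is decoded correctly and $F=1$, it also reveals $\theta$. With $N=\lceil\delta^{-1}\ln(4/(\varepsilon\delta))\rceil$ sequences, the learner therefore finds $\theta$ except with probability at most $e^{-2\delta'N}+N\xi$. Choose $b_0$ so that $2\delta'\ge\delta$ and $N\xi\le\varepsilon\delta/4$. The expected risk is then at most
$$\varepsilon\delta/4+\xi+e^{-\delta N}+N\xi\le\varepsilon\delta.$$

**Unlabeled Data.** In a base model, $\lambda_1$ is uniform and independent of all the sources' randomness. On target frames, the differences $\lambda_j+\lambda_1$ are given by $d(z)$. On a channel, condition on the two participants' inputs. The other inputs are fair coins, so by Lemma 2(2) the law of the differences depends only on the output. Blocks are independent given these inputs. The votes are therefore obtained from $d(z)$ and the transcripts by a fixed random map.

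The transfers are independent given their messages and $z$. Replacing each transcript by a draw from $\mathrm{Sim}$ of its selected message changes the law of $(z,F,\lambda)$ by at most $Kb$, by Lemma 4. By Lemma 5 the result is an ideal pair. So under each perturbed model, the law of the votes and target labels is within $\xi$ of the corresponding ideal law.

Apply Lemma 1 with $n$ training sequences and one test sequence. Averaged over $\theta$, the error on each target frame is at least $\delta-mb-(n+1)\xi$. For $n\le c/b$ and small $c,b_0$, this is at least $(1-\varepsilon/2)\delta$. Target frames make up a fraction at least $1-\varepsilon/4$ of the sequence, which proves part 3. ∎

### B.2 Proof of Theorem 2 and Corollary 1

Write $H=H(P^\lambda,P'^\lambda)$ and $W=(Y,\lambda_4,\dots,\lambda_m)$. We show that the two laws of $(W,Z_1)$ are within $9H/b^2$ in total variation. The same argument applies to $Z_2$ and $Z_3$. Since $W,Z_1,Z_2,Z_3$ are independent and determine $(Y,\lambda)$, the three bounds add up to the claim.

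Let $\omega_j=\max\{\|p_j\|_\infty,\|p_j'\|_\infty\}$. Exchange sources 2 and 3 if necessary so that $\omega:=\omega_3\ge\omega_2$. Parseval's identity $\|f\|_2^2=2^{-T}\sum_U\hat f(U)^2$ gives $\omega\ge\|p_3\|_2^2\ge b^2$.

**Pairwise Agreements.** For distinct $j,k\le3$, the observable $\lambda_j+\lambda_k$ has law $p_j*p_k$. Each pair contains source 2 or source 3, so this law is bounded pointwise by $\omega$ in both models. Data processing for $H$ gives
$$\|p_j*p_k-p_j'*p_k'\|_2\le2\sqrt\omega\,H.\tag{2}$$

Fix $U$. Put $u_j=|\hat p_j(U)|$, $v_j=|\hat p_j'(U)|$ and $D=\max_{j<k\le3}|u_ju_k-v_jv_k|$. We claim that
$$|v_2/u_2-1|\le2D/b^2.\tag{3}$$
If $v_j-u_j$ and $v_k-u_k$ are both nonnegative or both nonpositive, then $D\ge b|v_j-u_j|$. This proves (3) if index 2 belongs to such a pair. Otherwise indices 1 and 3 form one, so $|v_1-u_1|\le D/b$. Then (3) follows on dividing
$$v_1(v_2-u_2)=(v_1v_2-u_1u_2)-u_2(v_1-u_1)$$
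by $v_1u_2$.

Define $w$ by $\hat w=1/\hat p_2$, and let $e=w*p_2'-\mathbf 1_{\{0\}}$. Because the signs agree, $\hat e(U)=v_2/u_2-1$. Parseval's identity with (2) and (3) gives
$$\|w\|_2\le1/b,\qquad\|e\|_2\le\sqrt{48\,\omega}\,H/b^2\le7\sqrt\omega\,H/b^2.$$

**Simulating a Label.** Choose $s$ with $\max\{p_3(s),p_3'(s)\}=\omega$. For a set $A$ of values of $(W,Z_1)$, consider the observable statistic
$$\Phi=w(\lambda_2+\lambda_3+s)\;\mathbf 1_A(\lambda_3+s,\ \lambda_4,\dots,\lambda_m,\ \lambda_1+\lambda_3+s).$$
Only the first factor involves $Z_2$. Its average over $Z_2$ is $\mathbf 1\{Z_3=s\}$ under $P$, and $\mathbf 1\{Z_3=s\}+e(Z_3+s)$ under $P'$. When $Z_3=s$, the argument of $\mathbf 1_A$ is $(W,Z_1)$. Hence
$$\mathbb E\Phi=p_3(s)P(A),\qquad|\mathbb E'\Phi-p_3'(s)P'(A)|\le\|p_3'\|_2\|e\|_2\le7\omega H/b^2.$$

In both models, the second moment of $\Phi$ is at most $\omega\|w\|_2^2\le\omega/b^2$. By Cauchy–Schwarz and $\omega\ge b^2$,
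$$|\mathbb E\Phi-\mathbb E'\Phi|\le2\sqrt\omega\,H/b\le2\omega H/b^2.$$
Thus $|p_3(s)P(A)-p_3'(s)P'(A)|\le9\omega H/b^2$. If $p_3(s)=\omega$, this gives $P(A)-P'(A)\le9H/b^2$ for every $A$. If $p_3'(s)=\omega$, it gives the same bound with the models exchanged. Either one bounds the total variation.

**Optimality.** Take $T=1$, $m=3$, a uniform prior and $b\le1/4$. Let the values $\hat p_j(\{1\})$ be $(\frac12,b,b)$ in one model and $(\frac14,2b,2b)$ in the other. Every vote pattern has probability at least $1/16$ in both, and its two probabilities differ by $3b^2/8$. So $H\le3b^2$, while $\mathrm{TV}(p_1,p_1')=1/8$. ∎

**Proof of Corollary 1.** Apply Markov's inequality to the square root of the likelihood ratio. A model whose vote law is at distance $H$ from the truth has likelihood at least that of the truth with probability at most $(1-H^2/2)^n$. By a union bound, the fitted model has $H^2\le2\ln(|\mathcal M|/\zeta)/n$ with probability at least $1-\zeta$. The excess risk of its Bayes rule is at most twice its total variation distance from the truth, and Theorem 2 applies. ∎

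### B.3 Identifiability: Proof of Theorem 3

Keep Sections 3.1.1 and 3.1.4, with $\eta'=\eta$ and a uniform prior. A source's errors may now depend on $Y$, which allows two new uses of a block $B$.

**Keys.** Let every source input a fair coin. By Lemma 2(2), $x_1$ is independent of the differences between the votes on $B$. Since $\lambda_1$ is uniform on $B$ and independent of the errors there, $x_1$ is independent of all the votes on $B$. The parity of $Y$ on $B$ is $x_1$ plus the parity of $\lambda_1$. It is therefore a fair coin that every source knows and that is independent of these votes.

**Broadcasts.** To announce a bit, a source inputs that bit plus the parity of $Y$ on $B$, and the others input fair coins. The parity of the sender's votes equals the bit. The labels on $B$ are used nowhere else, so the votes on $B$ are a fixed random function of the bit.

Implement each transfer with three fresh keys $\gamma,\gamma_0,\gamma_1$ and four broadcasts. Source $j$ announces $v=z_j+\gamma$ and $\gamma_v$. Source 1 announces $w_u=\sigma_{u+\gamma}+\gamma_u$ for $u\in\mathbb F_2$. Then $w_v+\gamma_v=\sigma_{z_j}$, while $(v,\gamma_v,w_{v+1})$ is uniform for all $\sigma_0,\sigma_1,z_j$. The transcript thus determines the selected message, and its law depends on nothing else. The context has $C=7Kq^m$ frames.

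Given $Y$, each source uses only private randomness, so the models are conditionally independent. Lemma 2(1) gives error rate $\eta$. On the target, $\lambda_1$ is uniform and independent of $(z,F)$ and of the context. By Lemma 5 the pair is therefore exactly ideal, and Lemma 1 gives equal vote laws and the lower bound $(1-C/T)\delta$.

Finally, the summary is decoded without error. So $f_\theta$ is correct on every target frame and has risk $C\delta/T$. ∎
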